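\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\RR}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\title{Two Quantiles Suffice: A Short Proof of the Phase Transition for Classification with Indecisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that may leave observations undecided can have a conditional error far below the Bayes risk. For the symmetric Gaussian mixture, Ndaoud, Radchenko and Rava found a sharp phase transition in the proportion of indecisions needed to reach a vanishing error level. We give a short, self-contained proof. The separation needed for a given error and a given proportion of indecisions is exactly a difference of two normal quantiles, and one expansion of the quantile function settles possibility and impossibility together.

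The proof also gives a stronger conclusion: the ratio of the optimal risk to the target tends either to zero or to infinity, even on the critical curve. This shows that one endpoint of the original statement is false, and we determine the logarithmic factor missing there. We also give short proofs of the accompanying optimality theorems for classification and testing, and of the excess-risk bound for plug-in rules.
\end{abstract}

\section{Introduction}

We study how often a classifier must abstain if its remaining decisions are to be wrong with probability at most $\delta$. When the classes overlap, a demanding target cannot be met by labeling every observation. Each undecided case has to be handled in some other way, so the proportion of indecisions is the price of reliability.

\citet{NRR} developed a theory of this trade-off. They describe the optimal rules and use them to locate a phase transition. Take two equally likely unit-variance Gaussian classes, centered at $\pm c\sqrt{2\log(1/\delta)}$. Without indecisions, error $\delta\to0$ requires $c\ge1$. For $1/2<c<1$, a vanishing proportion of indecisions is enough, whereas for $c<1/2$ almost every observation must be left undecided. Their Theorem~3, which we take as the main theorem of that paper, gives the exact exponent in both regimes.

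Their proof fixes the separation and brackets the decision threshold. We ask the reverse question: given the error level and the proportion of indecisions, how much separation is needed? The answer is a closed formula in which no threshold appears, and the theorem can be read from it.

Sections~\ref{sec:general} and~\ref{sec:testing} describe the optimal rules for classification and testing. Section~\ref{sec:theory} treats the phase transition and plug-in rules, and Section~\ref{sec:ext} examines the critical cases. The theorems are proved in the appendix. The complete proof of the phase transition consists of Appendix~\ref{app:one}, Lemma~\ref{lem:exact} and Appendix~\ref{app:three}.

\subsection{Problem Formulation}

The label $Y\in\{1,\dots,K\}$ equals $j$ with probability $p_j>0$. Given $Y=j$, the observation $X$ has density $f_j$ with respect to a measure $\mu$. Outside Section~\ref{sec:general} we take $K=2$. A classifier $\tilde Y$ takes values in $\{0,1,\dots,K\}$, where $0$ stands for an indecision. Its \emph{indecision level} is $\PP(\tilde Y=0)$. For $\gamma\in[0,1)$, put
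\[
R(\tilde Y)=\PP(\tilde Y\ne Y\mid \tilde Y\ne0),\qquad
\RR(\gamma)=\inf\{R(\tilde Y):\PP(\tilde Y=0)=\gamma\}.
\]
A classifier may depend on $X$ and on auxiliary randomness independent of $(X,Y)$. The optimal rules use this randomness only to split ties. When the required split can be made without it, they are also optimal among nonrandomized classifiers.

\subsection{Related Literature}

The optimality of thresholding the largest posterior probability goes back to \citet{Chow57,Chow70}. For a prescribed indecision level, it is proved by \citet{DH} under a continuity assumption, and by \citet{SGJ} and \citet{FPV} with ties allowed. The version for selective Type~I and Type~II errors is due to \citet{NRR}. \citet{RG} show that threshold rules also solve the companion problem of minimizing indecision under both error constraints. Plug-in rules are analyzed by \citet{HW}, \citet{DH} and \citet{SGJ}.

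For Gaussian classes, the error--reject trade-off was already considered by \citet{Chow70}. The result closest to our starting point is Proposition~3 of \citet{DH}, an exact expression for the optimal risk that is equivalent to identity~\eqref{eq:exact} below. Writing a separation as a difference of two normal quantiles is the familiar $d'$ formula of signal detection theory \citep{GS}. The quantile expansion we use is the one behind the normalization of Gaussian maxima \citep{LLR}. Neither tool is new, and we derive both below.

\subsection{Comparison to Existing Approaches}

The only earlier proof of the phase transition that we know is that of \citet{NRR}. It chooses four trial thresholds, one for each direction in each regime, two of which involve an auxiliary $\varepsilon$. At each threshold it bounds two Gaussian tails from both sides, bounds their ratio, and converts the result into a bound on the indecision level by monotonicity.

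Our proof uses one identity, one expansion, and one substitution per regime. It needs no trial threshold, no auxiliary $\varepsilon$, no monotonicity of $\RR$ and no separate converse. The critical exponent does not have to be known in advance: it solves $2c=1+\sqrt m$ in one regime and $2c=\sqrt{m+1}-\sqrt m$ in the other.

\subsection{Our contributions}

Our Theorems~1--4 correspond to the theorems with the same numbers in \citet{NRR}. The main contribution is the proof of Theorem~\ref{thm:phase}. It gives every assertion of the original in a stronger form, with one exception: consistency at the endpoint $m=m^*(c)$ for $c<1/2$, which we disprove (Remark~\ref{rem:endpoint}). Proposition~\ref{prop:critical} supplies the correct statement at that endpoint and also covers $c=1/2$.

The proof of Theorem~\ref{thm:class} is the classical Lagrangian argument, included so that the paper is self-contained. For Theorem~\ref{thm:test}, a direct comparison of two rules replaces the auxiliary optimization problem of the original. For Theorem~\ref{thm:plug}, we avoid controlling the estimated threshold, which removes one assumption and one term of the bound. We do not revisit calibration to a target accuracy.

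\subsection{Notation}

We write $\PP_j=\PP(\,\cdot\mid Y=j)$, $\eta_j=\PP(Y=j\mid X)$ and $\eta_{\max}=\max_{1\le j\le K}\eta_j$. When $K=2$, we set $\eta=\eta_1$. Let $Q$ be the standard normal upper tail and let $z=Q^{-1}$. The function $z$ is continuous and strictly decreasing on $(0,1)$, and $z(1-p)=-z(p)$. Limits are taken as $\delta\downarrow0$ unless stated otherwise, and
\[
L=\sqrt{2\log(1/\delta)}.
\]
Finally, $a\sim b$ means $a/b\to1$, and $a\approx b$ means that $a/b$ eventually stays between two positive constants.

\section{General Classification}\label{sec:general}

Fix $\gamma\in[0,1)$. Let $\tau_\gamma\in[1/K,1]$ be a $\gamma$-quantile of $\eta_{\max}$, and choose an event $\Theta_\gamma$ of probability $\gamma$, splitting ties if necessary, such that
\[
\{\eta_{\max}<\tau_\gamma\}\subseteq\Theta_\gamma\subseteq\{\eta_{\max}\le\tau_\gamma\}.
\]
The oracle $Y^*_\gamma$ returns $0$ on $\Theta_\gamma$ and a class of largest posterior probability elsewhere.

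\begin{theorem}\label{thm:class}
The oracle is optimal at level $\gamma$, and
\[
\RR(\gamma)=R(Y^*_\gamma)=\frac{\EE[(1-\eta_{\max})\one_{\Theta_\gamma^c}]}{1-\gamma}.
\]
\end{theorem}

For $K=2$ and a nonrandomized $\Theta_\gamma$, the numerator is $\int_{\Theta_\gamma^c}(p_1f_1\wedge p_2f_2)\,d\mu$. The case of general $K$ is Theorem~6 of \citet{NRR}.

\section{Controlling Type I and Type II Errors}\label{sec:testing}

For a classifier with decision regions $A_j=\{\tilde Y=j\}$, the selective errors are
\[
\mathcal P_{\rm I}(\tilde Y)=\frac{\PP_1(A_2)}{\PP_1(A_1)+\PP_1(A_2)},\qquad
\mathcal P_{\rm II}(\tilde Y)=\frac{\PP_2(A_1)}{\PP_2(A_1)+\PP_2(A_2)},
\]
where $0/0=0$. We call $Y^*$ a \emph{two-threshold rule} if its decision regions satisfy, for some $0\le\tau_1\le\tau_2\le1$,
\[
\{\eta>\tau_2\}\subseteq A_1^*\subseteq\{\eta\ge\tau_2\},\qquad
\{\eta<\tau_1\}\subseteq A_2^*\subseteq\{\eta\le\tau_1\}.
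\]

\begin{theorem}\label{thm:test}
Let $Y^*$ be a two-threshold rule with indecision level $\gamma$ and $\mathcal P_{\rm I}(Y^*)=\alpha_1$. If $\alpha_1=0$, take the rightmost such rule, that is, $\PP(A_2^*)=\PP(\eta=0)\wedge(1-\gamma)$. Then every classifier $\tilde Y$ with indecision level $\gamma$ and $\mathcal P_{\rm I}(\tilde Y)\le\alpha_1$ satisfies
\[
\mathcal P_{\rm II}(\tilde Y)\ge\mathcal P_{\rm II}(Y^*).
\]
\end{theorem}

Such a rule always exists for $\alpha_1=0$. For $\alpha_1\in(0,1]$ it exists exactly when $\PP(\eta=0)<1-\gamma$. Both facts are checked after the proof.

\section{Theory}\label{sec:theory}

\subsection{The Gaussian Mixture Model: A phase transition from two quantiles}

Let $p_1=p_2=1/2$, and let $X$ be $N(\Delta,1)$ in class~1 and $N(-\Delta,1)$ in class~2, where $\Delta>0$. For $\gamma\in[0,1)$ and $\alpha\in(0,1)$, write $q=1-\gamma$ and define
\[
S(\gamma,\alpha)=z(q\alpha)-z\big(q(1-\alpha)\big).
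\]
This is the distance between the centers that is needed to reach error $\alpha$ at level $\gamma$.

\begin{lemma}\label{lem:exact}
The numbers $\RR(\gamma)-\alpha$ and $S(\gamma,\alpha)-2\Delta$ have the same sign.
\end{lemma}

\begin{proof}
Here $\eta_{\max}=1/(1+e^{-2\Delta|X|})$. So, for some $t\ge0$, the oracle abstains when $|X|<t$ and otherwise follows the sign of $X$. By Theorem~\ref{thm:class}, its probabilities of a wrong and of a correct decision are
\[
q\RR(\gamma)=Q(t+\Delta),\qquad q\big(1-\RR(\gamma)\big)=Q(t-\Delta).
\]
Applying $z$ and subtracting eliminates $t$:
\begin{equation}\label{eq:exact}
S\big(\gamma,\RR(\gamma)\big)=2\Delta .
\end{equation}
The claim follows because $S(\gamma,\cdot)$ is strictly decreasing.
\end{proof}

We now let $\Delta$ and $\gamma$ depend on $\delta$, with the terminology of \citet{NRR}.

\begin{definition}
Classifiers $\hat Y_\delta$ with indecision levels $\gamma_\delta$ \emph{achieve $\delta$-consistency} if $\limsup R(\hat Y_\delta)/\delta\le1$. If $\liminf\RR(\gamma_\delta)/\delta>1$, then \emph{$\delta$-consistency is impossible} at these levels.
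\end{definition}

Fix $m>0$ and $c\in(0,1)\setminus\{1/2\}$. Set $\Delta=cL$ and
\[
\gamma_\delta=\begin{cases}\delta^m,& c>1/2,\\ 1-\delta^m,& c<1/2,\end{cases}
\qquad\qquad
m^*(c)=\begin{cases}(2c-1)^2,& c>1/2,\\ \big(\frac1{4c}-c\big)^2,& c<1/2.\end{cases}
\]

\begin{theorem}[Phase transition]\label{thm:phase}
\leavevmode
\begin{itemize}
\item[(a)] Let $1/2<c<1$. Then $\RR(\gamma_\delta)/\delta$ tends to $0$ if $m\le m^*(c)$, and to $\infty$ if $m>m^*(c)$.
\item[(b)] Let $0<c<1/2$. Then $\RR(\gamma_\delta)/\delta$ tends to $0$ if $m>m^*(c)$, and to $\infty$ if $m\le m^*(c)$.
\end{itemize}
When the limit is $0$, the oracle $Y^*_{\gamma_\delta}$ achieves $\delta$-consistency. When it is $\infty$, $\delta$-consistency is impossible.
\end{theorem}

Since $m^*(c)>0$, this covers the impossibility ranges of the original theorem, namely $m\ge(1+\varepsilon)m^*(c)$ in (a) and $m\le(1-\varepsilon)m^*(c)$ in (b), for every $\varepsilon>0$.

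\begin{remark}[The endpoint]\label{rem:endpoint}
For $c<1/2$, the original theorem asserts $\delta$-consistency for all $m\ge m^*(c)$. By part~(b), this is false at $m=m^*(c)$. The estimates in the original proof show that it suffices to decide on a proportion of order $\delta^{m^*(c)}/L$, and the factor $1/L$ is dropped in the concluding step. This is harmless only when $m>m^*(c)$. As a numerical illustration, take $c=1/4$, $m=m^*(c)=9/16$ and $\delta=10^{-16}$. Then $q=10^{-9}$, $t-\Delta\simeq5.998$ and $t+\Delta\simeq10.290$, so $\RR(\gamma_\delta)\simeq3.9\,\delta$.
\end{remark}

\subsection{Plug-in rules}

Return to a general binary problem. Let $\hat\eta$ be a $[0,1]$-valued estimate of $\eta$, trained independently of $(X,Y)$. Build $\hat Y_\gamma$ from $\hat\eta_1=\hat\eta$ and $\hat\eta_2=1-\hat\eta$ as in Section~\ref{sec:general}, choosing its threshold $\hat\tau_\gamma$ and splitting ties so that $\PP(\hat Y_\gamma=0\mid\hat\eta)=\gamma$. Conditioning on $\hat\eta$ means conditioning on the trained function.

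\begin{theorem}\label{thm:plug}
For every $\phi>0$,
\[
R(\hat Y_\gamma)-R(Y^*_\gamma)\le\frac6{1-\gamma}\Big[\PP\big(|\hat\eta-\eta|>\phi\big)+\phi\,\PP\big(|\eta_{\max}-\tau_\gamma|\le3\phi\big)\Big].
\]
\end{theorem}

Suppose that the margin condition $\PP(|\eta_{\max}-\tau_\gamma|\le s)\le Cs^\beta$ holds for $0<s\le3\phi^*$. Then the second term in brackets is at most $3^\beta C\phi^{1+\beta}$ for $\phi\le\phi^*$. This gives Theorem~4 of \citet{NRR} without its last term and without its lower bound on the mass near the threshold.

\section{Extensions}\label{sec:ext}

In the Gaussian model, let $\gamma^*=\inf\{\gamma:\RR(\gamma)\le\delta\}$. Lemma~\ref{lem:exact} also yields the correct order at the endpoint of Remark~\ref{rem:endpoint}, and the shape of the transition between the two regimes.

\begin{proposition}\label{prop:critical}
\leavevmode
\begin{itemize}
\item[(i)] If $\Delta=cL$ with $0<c<1/2$, then $1-\gamma^*\approx\delta^{m^*(c)}/L$.
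\item[(ii)] If $2\Delta=L+b$ with $b\in\mathbb R$ fixed, then $\gamma^*\to Q(b)$. In particular, $\gamma^*\to1/2$ at $c=1/2$.
\end{itemize}
\end{proposition}

\appendix

\section{Main Proofs}

\subsection{Proof of Theorem~\ref{thm:class}}\label{app:one}

Treat indecision as one more class, with constant score $\eta_0=\tau_\gamma$. Every classifier with indecision level $\gamma$ satisfies
\begin{equation}\label{eq:score}
\EE[\eta_{\tilde Y}]=\gamma\tau_\gamma+\PP(\tilde Y=Y)=\gamma\tau_\gamma+(1-\gamma)\big(1-R(\tilde Y)\big).
\end{equation}
The oracle maximizes $\eta_j$ over $j\in\{0,\dots,K\}$ at every point, so it minimizes $R$. When it decides, its error probability given $X$ is $1-\eta_{\max}$, which gives the formula. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

As in the lemma of \citet{NP}, we start from the pointwise inequalities
\[
(\eta-\tau_2)(\one_{A_1}-\one_{A_1^*})\le0,\qquad(\eta-\tau_1)(\one_{A_2^*}-\one_{A_2})\le0 .
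\]
The indecision levels agree, so $d:=\PP(A_1)-\PP(A_1^*)=\PP(A_2^*)-\PP(A_2)$. Taking expectations and using $\EE[\eta\one_A]=p_1\PP_1(A)$, we get
\[
u:=p_1[\PP_1(A_1)-\PP_1(A_1^*)]\le\tau_2d,\qquad v:=p_1[\PP_1(A_2^*)-\PP_1(A_2)]\le\tau_1d .
\]
The Type~I constraint reads $\alpha_1\PP_1(A_1)\ge(1-\alpha_1)\PP_1(A_2)$, with equality for $Y^*$. Hence
\[
0\le\alpha_1u+(1-\alpha_1)v\le[\alpha_1\tau_2+(1-\alpha_1)\tau_1]\,d .
\]
If $\alpha_1>0$, then $\PP_1(A_2^*)>0$, so $\tau_2\ge\tau_1>0$ and therefore $d\ge0$. If $\alpha_1=0$, then $\eta=0$ almost surely on $A_2$, and $d\ge0$ by the choice of $A_2^*$. In both cases,
\[
p_2[\PP_2(A_1)-\PP_2(A_1^*)]=d-u\ge0,\qquad p_2[\PP_2(A_2^*)-\PP_2(A_2)]=d-v\ge0 .
\]
So in class~2, $\tilde Y$ is wrong at least as often as $Y^*$ and right at most as often. This gives $\mathcal P_{\rm II}(\tilde Y)\ge\mathcal P_{\rm II}(Y^*)$. \qed

\medskip
\noindent\emph{Existence of the rule.} Let $V$ be the quantile rank of $\eta$, with ties broken uniformly at random. Then $V$ is uniform on $[0,1]$ and $\eta$ is almost surely a nondecreasing function of $V$. Following \citet{NRR}, slide the indecision block: take $A_2^*=\{V\le r\}$ and $A_1^*=\{V>r+\gamma\}$ for $0\le r\le1-\gamma$. The choice $r=\PP(\eta=0)\wedge(1-\gamma)$ handles $\alpha_1=0$. If $\PP(\eta=0)<1-\gamma$, the denominator of $\mathcal P_{\rm I}$ never vanishes, so $\mathcal P_{\rm I}$ moves continuously from $0$ to $1$ and takes every value $\alpha_1$. Conversely, if $\alpha_1>0$, then $A_2^*$ contains $\{\eta=0\}$ and a further event of positive probability, which forces $\PP(\eta=0)<1-\gamma$.

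\subsection{Proof of Theorem~\ref{thm:phase}}\label{app:three}

For fixed $a>0$,
\begin{equation}\label{eq:quantile}
p\approx\delta^a\quad\Longrightarrow\quad z(p)=\sqrt a\,L-\Big(\frac1{\sqrt a}+o(1)\Big)\frac{\log L}{L}.
\end{equation}
Indeed, l'H\^opital's rule gives $Q(x)\sim e^{-x^2/2}/(\sqrt{2\pi}\,x)$ as $x\to\infty$, so $x=z(p)$ satisfies $x^2+2\log x=aL^2+O(1)$. Thus $x\sim\sqrt a\,L$, and then $x^2-aL^2=-2\log L+O(1)$. Dividing by $x+\sqrt a\,L\sim2\sqrt a\,L$ proves~\eqref{eq:quantile}.

Fix any $\kappa>0$, and put $\alpha=\kappa\delta$, $q=1-\gamma_\delta$ and $S=S(\gamma_\delta,\alpha)$. By Lemma~\ref{lem:exact}, $\RR(\gamma_\delta)/\delta-\kappa$ has the sign of $S-2cL$.

\smallskip
(a) By the symmetry of $z$, we have $S=z(q\alpha)+z(\gamma_\delta+q\alpha)$. Here $q\alpha\approx\delta$ and $\gamma_\delta+q\alpha\approx\delta^{m\wedge1}$, so
\[
S-2cL=\big(1+\sqrt{m\wedge1}-2c\big)L-\Big(1+\frac1{\sqrt{m\wedge1}}+o(1)\Big)\frac{\log L}{L}.
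\]
This is eventually negative if $1+\sqrt{m\wedge1}\le2c$, and eventually positive otherwise. Since $0<2c-1<1$, the condition is $m\le(2c-1)^2$.

\smallskip
(b) Here $q\alpha\approx\delta^{m+1}$ and $q(1-\alpha)\approx\delta^m$, so
\[
S-2cL=\big(\sqrt{m+1}-\sqrt m-2c\big)L+\Big(\frac1{\sqrt m}-\frac1{\sqrt{m+1}}+o(1)\Big)\frac{\log L}{L}.
\]
This is eventually negative if $\sqrt{m+1}<\sqrt m+2c$, and eventually positive otherwise. After squaring, the condition is $\sqrt m>\frac1{4c}-c$, that is, $m>m^*(c)$.

\smallskip
The eventual sign does not depend on $\kappa$. Hence $\RR(\gamma_\delta)/\delta\to0$ when it is negative, and $\RR(\gamma_\delta)/\delta\to\infty$ when it is positive. The oracle attains $\RR(\gamma_\delta)$ by Theorem~\ref{thm:class}. \qed

\subsection{Proof of Theorem~\ref{thm:plug}}

We bound the excess risk from both sides on the event $D=\{\hat Y_\gamma\ne Y^*_\gamma\}$, in the spirit of the comparison inequalities of \citet{AT}. Put $\eta_0=\tau_\gamma$, $\hat\eta_0=\hat\tau_\gamma$, $h=|\hat\eta-\eta|$ and $w=|\eta_{\max}-\tau_\gamma|$. By~\eqref{eq:score},
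\[
G:=(1-\gamma)\big[R(\hat Y_\gamma)-R(Y^*_\gamma)\big]=\EE\big[\eta_{Y^*_\gamma}-\eta_{\hat Y_\gamma}\big].
\]
Since $\tau_\gamma\ge1/2$, the two largest of $\eta_0,\eta_1,\eta_2$ differ by $w$. Therefore $G\ge\EE[w\one_D]$.

On the other hand, $\hat Y_\gamma$ maximizes $\hat\eta_j$ over $j\in\{0,1,2\}$, so
\[
G\le\EE\sum_{j=0}^2(\eta_j-\hat\eta_j)\big(\one\{Y^*_\gamma=j\}-\one\{\hat Y_\gamma=j\}\big)\le2\,\EE[h\one_D].
\]
The term $j=0$ has mean zero here, because both rules abstain with probability $\gamma$ given $\hat\eta$. Combining the two bounds gives $G=3G-2G\le\EE(6h-2w)_+$. Finally, $h\le1$ implies
\[
(6h-2w)_+\le6\,\one\{h>\phi\}+6\phi\,\one\{w\le3\phi\},
\]
and the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:critical}}

Discarding decisions by an independent coin raises the indecision level and leaves $R$ unchanged. Hence $\RR$ is non-increasing, and it is enough to locate the change of sign in Lemma~\ref{lem:exact} with $\alpha=\delta$.

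\smallskip
(i) Suppose that $p\sim s\delta^a/L$ with $s,a>0$ fixed. The tail estimate of Appendix~\ref{app:three} gives $z(p)\sim\sqrt a\,L$ and then $z(p)^2=aL^2-2\log(s\sqrt{2\pi a})+o(1)$. Therefore
\[
z(p)=\sqrt a\,L-\frac{\log(s\sqrt{2\pi a})+o(1)}{\sqrt a\,L}.
\]
Take $m=m^*(c)$ and $1-\gamma=s\delta^m/L$. Since $\sqrt{m+1}-\sqrt m=2c$,
\[
L\,\big[S(\gamma,\delta)-2\Delta\big]\longrightarrow\frac{\log(s\sqrt{2\pi m})}{\sqrt m}-\frac{\log\big(s\sqrt{2\pi(m+1)}\big)}{\sqrt{m+1}} .
\]
The limit is negative for small $s$ and positive for large $s$, which proves (i).

\smallskip
(ii) For fixed $\gamma\in(0,1)$, \eqref{eq:quantile} and the continuity of $z$ give $S(\gamma,\delta)-2\Delta\to z(\gamma)-b$. This limit is negative for $\gamma>Q(b)$ and positive for $\gamma<Q(b)$. \qed

\end{document}
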